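# ON THE MAXIMAL LOAD OF A CIRCULAR GAS THRUST BEARING. SPIRAL GROOVES AND RAYLEIGH'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the load of a circular thrust bearing, governed by the compressible Reynolds equation, over all measurable gaps $1\le u\le\beta$. Without slip, for $1<\beta\le 3.98$ and at every bearing number $\Lambda$, we prove that the supremum is the load of Whipple's infinitely fine spiral grooves. It is not attained, and a bound $c\ge1$ on the total variation of the gap lowers it by an amount of exact order $c^{-2}$. These results persist for $\beta\le3.65$ and sufficiently small Knudsen numbers. With no slip and no upper bound on the gap, the supremum is $\pi\Lambda/(24\sqrt3)$, about 5.5% more than Whipple's optimum. In this last setting a gas and an incompressible lubricant have the same maximal load on every smooth, bounded, simply connected domain.

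## 1. Introduction

A self-acting gas bearing carries its load on a film which is pressurized by the relative motion of two surfaces. The smallest clearance is fixed by the risk of contact, and the designer is left to choose the relief of one surface. The normalized pressure $y$ solves the compressible Reynolds equation

$$
\begin{cases}\nabla\cdot[(u^3y+6Ku^2)\nabla y]=\nabla\cdot(uyV)&\text{in }\Omega,\\ y=1&\text{on }\partial\Omega.\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a smooth bounded domain, $u\ge1$ is the gap, $K\ge0$ is the Knudsen number and $V$ is the normalized velocity of the moving surface. For a head slider $V$ is constant. For a circular thrust bearing with bearing number $\Lambda>0$,

$$
\Omega=\{|x|<1\},\qquad V=\Lambda x^\perp,\qquad x^\perp=(-x_2,x_1).\tag{1.2}
$$

Writing $TV$ for the total variation, we set

$$
W(\beta,c)=\sup\Big\{\int_\Omega(y-1)\,dx:\ 1\le u\le\beta,\ TV(u)\le c\Big\}.
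$$

We denote by $W(\beta)$ the supremum without the constraint on $TV(u)$, and we put $W(\infty)=\sup_\beta W(\beta)$.

Rayleigh [14] found the best one-dimensional bearing with prescribed minimal gap for an incompressible lubricant, and Maday [9] treated the gas in one dimension. In two dimensions the problem has been approached through necessary conditions and computation, in particular by Boldyrev and Troitskii [1] and by Rohde and McAllister [15]. Ciuperca, El Alaoui Talibi and Jai [3] proved the existence of an optimal control under a bound on the total variation, for a class of equations which contains (1.1) when $K>0$. They asked whether this bound can be dropped. For other problems of control in the coefficients, examples of nonexistence were given by Murat [13] and, recently, in [2].

The usual design for (1.2) comes from the narrow groove theory of Whipple [17] and Muijderman [12]. For $K=0$, infinitely fine logarithmic spiral grooves with gaps $1$ and $H$, and with the best angle and width, carry the load $\frac\pi4m_0(H)\Lambda$, where

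$$
m_0(H)=\frac{(H-1)(H^3-1)}{4H^{3/2}(H^3+1)}.\tag{1.3}
$$

This function is largest at $H_*=3.653\ldots$, where it is about $0.0912$. That theory, like numerical studies such as [8], optimizes the parameters of a given pattern. It does not say whether another relief does better. We know of no earlier determination of the maximal load of a bounded two-dimensional bearing.

For the thrust bearing (1.2) and every $\Lambda>0$ we prove the following.

- If $K=0$ and $1<\beta\le3.98$, then
$$W(\beta)=\frac\pi4\,m_0\big(\min(\beta,H_*)\big)\,\Lambda ,$$
and no gap attains this value (Theorem 4.5). Moreover $C^{-1}c^{-2}\le W(\beta)-W(\beta,c)\le Cc^{-2}$ for $c\ge1$ (Theorem 4.6).
- If $1<\beta<H_*$ and $K>0$ is small, depending on $\beta$ and $\Lambda$, the same holds with $W(\beta)$ given by an explicit ordinary differential equation. For these cases of the general problem of [3], the bound on the total variation cannot be dropped.
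- If $K=0$, Rayleigh's problem has the value
$$W(\infty)=\frac{\pi\Lambda}{24\sqrt3},$$
which is not attained either (Theorem 5.2).

In physical units, the last result says that a disc of radius $a$, turning at angular speed $\varpi$ with minimal clearance $h_0$ in a gas of viscosity $\eta$, carries less than $\frac{\pi}{4\sqrt3}\,\eta\varpi a^4/h_0^2$. The constant is sharp within the Reynolds model. It is approached by spiral grooves with gap ratio exactly $3$, crossed by thin deep grooves which follow the isobars.

Deep grooves also give a result for general bearings. If $K=0$, $\Omega$ is simply connected and $V$ is bounded, then $W(\infty)$ is the same for the gas as for an incompressible lubricant (Theorem 5.3). For a head slider it is thus exactly proportional to the speed.

Our upper bounds follow the idea of the translation method of homogenization theory [16, 11]. For a gas, the null Lagrangians of that method have to be weighted by a function of the unknown pressure, and the main point is that the resulting error has a favourable sign. The rate $c^{-2}$ is obtained by adapting the branching construction and the interpolation argument of Kohn and Müller [6]; see [7] for their use in optimal design.

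Section 2 contains estimates for (1.1) which need no regularity of the gap. Section 3 contains the algebraic inequalities. In Section 4 we solve the problem with bounded gaps, and in Section 5 we treat Rayleigh's problem.

## 2. Study of the state equation

In this section $\Omega$ is any smooth bounded domain, $V\in L^\infty(\Omega)^2$ and $K\ge0$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\nabla^\perp f=(\nabla f)^\perp$. The mass flux is

$$
J(u,y)=uyV-(u^3y+6Ku^2)\nabla y .
$$

**Definition 2.1.** A *profile* is a function $u\in L^\infty(\Omega)$ with $u\ge1$. A *pressure* of $u$ is a function $y\ge0$ such that $y-1\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $\nabla\cdot J(u,y)=0$ in the sense of distributions.

### 2.1. A priori estimates and existence

**Lemma 2.2.** *Let $y$ be a pressure of a profile $u$ and let $I$ be an interval. Then*

$$
\int_{\{y\in I\}}(uV-u^3\nabla y)\cdot\nabla y\,dx\ge0,\tag{2.1}
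$$

$$
\int_{\{y\in I\}}|\nabla y|^2dx\le\|V\|_\infty^2\,|\{y\in I\}|.\tag{2.2}
$$

*Moreover $y\le M$, where $M$ depends only on $\Omega$ and $\|V\|_\infty$.*

*Proof.* For $\eta>0$, the test function $\int_1^y\mathbf 1_I(t)(t+\eta)^{-1}dt$ gives

$$
\int_{\{y\in I\}}\frac y{y+\eta}\,(uV-u^3\nabla y)\cdot\nabla y\,dx\ge0 .
$$

Since $\nabla y=0$ a.e. on $\{y=0\}$, we obtain (2.1) as $\eta\to0$. The Cauchy–Schwarz inequality and $u\ge1$ then give (2.2).

Take $I=(t,\infty)$ with $t\ge1$. The embedding $H^1_0\subset L^4$ gives

$$
(t'-t)^4|\{y>t'\}|\le C|\{y>t\}|^2\qquad(t'>t).
$$

By Stampacchia's lemma [5, Ch. II, Lemma B.1], $|\{y>t\}|$ vanishes beyond a level depending only on $C$ and $|\Omega|$. ∎

**Proposition 2.3.** *Every profile has a pressure. It is unique if $K>0$.*

*Proof.* For $K>0$ this is [3, Theorems 2.6 and 2.7]. By Lemma 2.2 these pressures are bounded in $H^1\cap L^\infty$ as $K\to0$. A subsequence converges weakly in $H^1$ and a.e., so the fluxes converge weakly in $L^2$. The limit is a pressure for $K=0$. ∎

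For $K=0$ we do not use uniqueness. All suprema are taken over pairs $(u,y)$, and our estimates hold for every pressure of the profile considered.

### 2.2. Stability

We first recall an estimate for noncoercive equations (see Droniou [4]), in a weighted form.

**Lemma 2.4.** *Let $A\in L^\infty(\Omega)$ with $A\ge a_0>0$, let $|B|\le b_0\sqrt A$, and let $R\in L^2(\Omega)^2$. If $d\in H_0^1(\Omega)$ satisfies $\nabla\cdot(A\nabla d-Bd+R)=0$, then*

$$
\|A^{1/2}\nabla d\|_2\le C\|A^{-1/2}R\|_2,\qquad C=C(\Omega,a_0,b_0).
$$

*Proof.* By homogeneity it suffices to bound the left side when $\|A^{-1/2}R\|_2\le1$. The test function $d/(1+|d|)$ gives

$$
\|A^{1/2}\nabla\log(1+|d|)\|_2\le b_0|\Omega|^{1/2}+1 .
$$

Hence $|\{|d|>t\}|\le C/\log^2(1+t)$. The test function $d$ gives

$$
\|A^{1/2}\nabla d\|_2\le b_0\|d\|_2+1\le b_0t|\Omega|^{1/2}+b_0|\{|d|>t\}|^{1/4}\|d\|_4+1 .
$$

For $t$ large, the term containing $\|d\|_4$ is absorbed by the left side. ∎

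**Proposition 2.5.** *Let $y$ be a pressure of a profile $u$. Let $z\ge\frac12$ with $z-1\in H_0^1\cap L^\infty$, and let $R\in L^2(\Omega)^2$ satisfy $\nabla\cdot(J(u,z)+R)=0$.*

(i) *If $K=0$, then $\|y-z\|_2\le C\|u^{-3/2}R\|_2$ with $C=C(\Omega,V)$.*

(ii) *If $u\le\beta$ and $\|\nabla z\|_\infty\le L$, then $\|y-z\|_{H^1}\le C\|R\|_2$ with $C=C(\Omega,V,K,\beta,L)$.*

*Proof.* If $K>0$, apply Lemma 2.4 with $d=y-z$, $A=u^3y+6Ku^2$ and $B=uV-u^3\nabla z$.

If $K=0$, apply it with $d=(y^2-z^2)/2$, $A=u^3$ and $B=2uV/(y+z)$. Since $|y-z|\le4|d|$, this proves (i). For (ii), the identity

$$
y\nabla(y-z)=\nabla d-(y-z)\nabla z
$$

controls the gradient on $\{y\ge\frac14\}$. The set $\{y<\frac14\}$ has measure at most $16\|y-z\|_2^2$, and there we use (2.2) and $|\nabla z|\le L$. ∎

## 3. Some pointwise inequalities

In this section $V$ is a vector of $\mathbb R^2$ and $N=V^\perp$. Given a positive function $\sigma$ and real numbers $\ell,\lambda,\mu,m$, we set, for $h\ge1$,

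$$
E(h)=\frac{(h-\ell)V+(\lambda-\mu\sigma(h))N}{2\sigma(h)},\qquad
P(h)=\lambda m-\frac{(h-\ell)^2+(\lambda-\mu\sigma(h))^2}{4\sigma(h)}.\tag{3.1}
$$

**Lemma 3.1.** *For $\xi\in\mathbb R^2$ and $q=hV-\sigma(h)\xi$ we have*

$$
\lambda N\cdot(\xi-mN)+\sigma(h)|\xi-E(h)|^2+P(h)|V|^2=\ell\,V\cdot\xi-q\cdot(\xi+\mu N).\tag{3.2}
$$

*Proof.* Since $\sigma|E|^2+P|V|^2=\lambda m|N|^2$, both sides are equal to $\sigma|\xi|^2-(h-\ell)V\cdot\xi+\mu\sigma N\cdot\xi$. ∎

We now make two choices of the parameters for which $P\ge0$.

### 3.1. Bounded gaps

Let $H>1$, $\varepsilon\ge0$ and $\sigma(h)=h^3+\varepsilon h^2$. We put

$$
\delta=H-1,\qquad S=\sigma(H)+\sigma(1),\qquad D=\sigma(H)-\sigma(1),\qquad G=\sqrt{\sigma(1)\sigma(H)},
$$

$$
\ell=1+\frac{\delta\sigma(1)}S,\qquad\lambda=\frac{\delta G}D,\qquad\mu=\frac{2\lambda}S,\qquad m=\frac{\delta D}{4SG},\qquad k=\frac S{2G}.\tag{3.3}
$$

Let $\chi=-1$ if $h=1$ and $\chi=1$ if $h=H$. At these two values of $h$,

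$$
h-\ell=\chi\delta\sigma(h)/S,\qquad \lambda-\mu\sigma(h)=-\chi\delta G/S .
$$

Also $\lambda m=\delta^2/(4S)$. With $b=V-kN$ and $\bar q=(1+H+2\ell)/4$, it follows that for $h\in\{1,H\}$

$$
P(h)=0,\qquad E(h)=mN+\chi\frac\delta{2S}\,b,\qquad hV-\sigma(h)E(h)=\bar qV+\chi\frac{\delta G}{2S}\,b^\perp.\tag{3.4}
$$

For $\varepsilon=0$ we have $m=m_0(H)$, and

$$
\frac{m_0'(H)}{m_0(H)}=-\frac{\Pi(H)}{2H(H^6-1)},\qquad\Pi(H)=H^6-2H^5-2H^4-14H^3-2H^2-2H-3 .
$$

By Descartes' rule $\Pi$ has exactly one positive root. This root is $H_*$, and $3.653<H_*<3.654$.

**Lemma 3.2.** *Let $1<\beta\le3.98$ and $H=\min(\beta,H_*)$. If $\varepsilon=0$, then $P>0$ on $[1,\beta]\setminus\{1,H\}$. If $\beta<H_*$, this remains true for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $\varepsilon=0$, so that $S=1+H^3$. Up to an affine function of $h$, the polynomial $Q(h)=-4h^3P(h)/\mu^2$ is

$$
h^6-\frac{S^3}{4H^3}\,h^3+\frac{S^2(1+H+H^2)^2}{4H^3}\,h^2 .
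$$

Since $Q(1)=Q(H)=0$, division gives

$$
Q(h)=(h-1)(h-H)Q_1(h),\qquad Q_1(h)=A_0+A_1(h-H)+A_2(h)(h-H)^2,
$$

where

$$
\begin{aligned}
A_0&=1+2H+3H^2+4H^3+5H^4+\frac{S^2(3+H-H^2)}{4H}=-\frac{(1+H+H^2)\,\Pi(H)}{4H},\\
A_1&=1+3H+6H^2+10H^3-\frac{S^3}{4H^3},\\
A_2(h)&=6H^2+3H(1+h)+1+h+h^2 .
\end{aligned}
$$

Thus $A_0\ge0$, with equality only for $H=H_*$.

We claim that $Q_1>0$ on $[1,H)$. This is clear if $A_1\le0$, so suppose $A_1>0$. We have

$$
2A_0-HA_1=2+3H+3H^2+2H^3+\frac{S^2}{4H^2}(1+6H+2H^2-H^3)>0,
$$

because the last cubic has a single positive root and is still positive at $3.654$. Since $S^2\ge4H^3$ and $h\ge1$, we also have

$$
A_1\le3H+6H^2+9H^3\le\tfrac32HA_2(h).
$$

Multiplying the two bounds on $A_1$ gives $A_1^2<3A_0A_2(h)$, and the claim follows. Hence $P>0$ on $(1,H)$.

If $\beta>H_*$, then $H=H_*$ and

$$
Q(h)=(h-1)(h-H)^2\,[A_1+A_2(h)(h-H)].
$$

From $3.653<H<3.654$ we get $S^3/(4H^3)>631.38$ and $A_1<-51.4$. For $H<h\le3.98$ we have $A_2(h)(h-H)<156\times0.327<51.1$. Hence $P>0$ on $(H,\beta]$.

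If $\beta<H_*$, then $A_0>0$. By (3.4), the function $P(h)/((h-1)(H-h))$ extends continuously to all $(h,\varepsilon)\in[1,H]\times[0,1]$. It is positive for $\varepsilon=0$, hence for small $\varepsilon$. ∎

### 3.2. Unbounded gaps

**Lemma 3.3.** *Let $\sigma(h)=h^3$ and*

$$
\ell=\frac{15}{14},\qquad\lambda=\frac{3\sqrt3}{14},\qquad\mu=0,\qquad m=\frac1{6\sqrt3},\qquad k=\frac{13\sqrt3}9,\qquad b=V-kN .
$$

*Then*

$$
P(h)=\frac{(h-1)(h-3)^2}{28h^3}.
$$

*For $h=2+\chi$ with $\chi=\pm1$,*

$$
E(h)=mN+\frac\chi{28}\,b,\qquad hV-h^3E(h)=2V-3\sqrt3\,\chi\,E(h)^\perp.\tag{3.5}
$$

*Proof.* We have $\lambda m=\frac1{28}$ and $\ell^2+\lambda^2=\frac97$, so $28h^3P(h)=h^3-7h^2+15h-9$. Further,

$$
E(1)=-\tfrac1{28}V+\tfrac{3\sqrt3}{28}N,\qquad E(3)=\tfrac1{28}V+\tfrac{\sqrt3}{252}N .
$$

Since $V^\perp=N$ and $N^\perp=-V$, these give (3.5). ∎

## 4. Study of the optimal control problem

In this section $\Omega$ and $V$ are given by (1.2). We set $\psi_0=\Lambda/2$ and $\psi=\psi_0(1-|x|^2)$. Then $N=V^\perp=\nabla\psi$, and

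$$
\nabla\cdot V=0,\qquad\nabla\cdot N=-2\Lambda,\qquad|N|^2=2\Lambda(\psi_0-\psi),\qquad\int_\Omega\psi\,dx=\frac{\pi\Lambda}4.\tag{4.1}
$$

We assume one of the two hypotheses

$$
K=0\quad\text{and}\quad1<\beta\le3.98,\tag{A1}
$$

$$
0<K\le K_0\quad\text{and}\quad1<\beta<H_*.\tag{A2}
$$

The number $K_0=K_0(\beta,\Lambda)\in(0,1]$ is chosen in Section 4.1. Constants $C$ depend on $\beta$ and $\Lambda$, and from Section 4.2 onwards also on $K$.

Let $H=\min(\beta,H_*)$. Fix a smooth function $\tau:\mathbb R\to[\frac14,\infty)$ with $\tau(t)=t$ for $t\ge\frac12$. We use the quantities of Section 3.1 with

$$
\varepsilon=6K/\tau(t)\le24K .
$$

They become smooth functions of a pressure variable $t$, written $m(t)$, $\sigma(h,t)$, $E(h,t)$, $P(h,t)$, and so on. Under (A1) they do not depend on $t$. We take $K_0$ so small that Lemma 3.2 applies.

Define $Y:\mathbb R\to\mathbb R$ and the candidate optimal pressure $y_*\ge1$ by

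$$
Y'=m(Y),\qquad Y(0)=1,\qquad y_*=Y(\psi).\tag{4.2}
$$

Under (A1), $y_*=1+m_0(H)\psi$.

### 4.1. An upper bound for the load

We first construct the weight. Let $X(t)=\int_1^t\mu(t')^{-1}dt'$. The map $s\mapsto X(Y(s))+s$ is a diffeomorphism of $\mathbb R$, so we may define $\hat s$ and $\hat t$, as functions of $(t,s)$, by

$$
X(Y(\hat s))+\hat s=X(t)+s,\qquad\hat t=Y(\hat s).
$$

We set

$$
\kappa_0(s)=\frac1{Y'(s)}\int_0^1Y'\big(s+\alpha(\psi_0-s)\big)\,d\alpha,\qquad
\kappa(t,s)=\kappa_0(\hat s)\,\frac{t\,S(t)}{\hat t\,S(\hat t)},\tag{4.3}
$$

$$
\Gamma(t,s)=\kappa-(\psi_0-s)\big(\partial_s\kappa+\partial_t(m\kappa)\big).
$$

We enlarge the constant $M$ of Lemma 2.2 so that $Y(\psi_0)\le M$ for all $K\le1$.

**Lemma 4.1.** *If $K_0$ is small enough, then $\kappa$ is smooth on $[0,M]\times[0,\psi_0]$, and on this rectangle*

$$
C^{-1}t\le\kappa\le Ct,\qquad\Gamma(t,s)=1+(t-Y(s))\,\Gamma_1(t,s)\quad\text{with}\quad C^{-1}\le\Gamma_1\le C .
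$$

*Proof.* On the curve $t=Y(s)$ we have $\kappa=\kappa_0$, and hence $(Y'\kappa_0)'=Y'(\partial_s\kappa+\partial_t(m\kappa))$. Therefore

$$
Y'(s)\,\Gamma(Y(s),s)=-\big[(\psi_0-s)Y'\kappa_0\big]'=-\big[Y(\psi_0)-Y(s)\big]'=Y'(s).
$$

So $\Gamma=1$ on this curve, for every $K$. The factorization thus holds with $\Gamma_1$ equal to the mean of $\partial_t\Gamma(\cdot,s)$ between $Y(s)$ and $t$.

For $K=0$, put $g=\mu/m>0$. Then $\kappa_0=1$ and

$$
\hat t=\frac{t+gY}{1+g},\qquad\kappa=\frac{(1+g)\,t}{t+gY},\qquad
\Gamma_1=\frac g{t+gY}+\frac{mg(1+g)(\psi_0-s)}{(t+gY)^2}.
$$

Thus $\hat t$, $\kappa/t$ and $\Gamma_1$ are positive on the closed rectangle. They depend smoothly on $(t,s,K)$ near $K=0$, so they stay between positive constants for small $K$. ∎

For a profile $u\le\beta$ and a pressure $y$ of $u$, we write

$$
w=y-y_*,\qquad e=\sigma(u,y)\,|\nabla y-E(u,y)|^2+P(u,y)|V|^2,\qquad\mathcal D=\int_\Omega(y_*-y)\,dx .
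$$

Both terms of $e$ are nonnegative, by Lemma 3.2.

**Proposition 4.2.** *If $K_0$ is small enough, then under* (A1) *or* (A2)

$$
C^{-1}\int_\Omega(e+w^2)\,dx\le\mathcal D\le C\int_\Omega(e+w^2)\,dx.\tag{4.4}
$$

*Proof.* Since $y_*\ge1$, estimate (2.2) gives

$$
\int_{\{y<1/2\}}(1+|\nabla y|^2+e)\,dx\le C\,|\{y<\tfrac12\}|\le C\|w\|_2^2.\tag{4.5}
$$

We use (3.2) with $h=u$, $t=y$, $\xi=\nabla y$ and $q=uV-\sigma(u,y)\nabla y$. Multiplying by $\kappa(y,\psi)/\lambda(y)$ and integrating, we obtain

$$
I_1+\int_\Omega\frac\kappa\lambda\,e\,dx=I_2-I_3,\tag{4.6}
$$

where

$$
I_1=\int_\Omega\kappa N\cdot(\nabla y-mN)\,dx,\quad I_2=\int_\Omega\frac{\kappa\ell}\lambda\,V\cdot\nabla y\,dx,\quad I_3=\int_\Omega\frac\kappa\lambda\,q\cdot(\nabla y+\mu N)\,dx .
$$

The function $\Phi=\int_{y_*}^y\kappa(t,\psi)\,dt$ belongs to $H_0^1(\Omega)$, and

$$
\nabla\Phi=\kappa\,(\nabla y-mN)+N\int_{y_*}^y\big(\partial_s\kappa+\partial_t(m\kappa)\big)(t,\psi)\,dt .
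$$

Taking the scalar product with $N$ and using (4.1), we find

$$
I_1=2\Lambda\int_\Omega\int_{y_*}^y\Gamma(t,\psi)\,dt\,dx=-2\Lambda\mathcal D+2\Lambda\int_\Omega\int_{y_*}^y(t-y_*)\,\Gamma_1(t,\psi)\,dt\,dx .
$$

By Lemma 4.1 the last term lies between $C^{-1}\|w\|_2^2$ and $C\|w\|_2^2$.

Since $V\cdot\nabla\psi=0$, the integrand of $I_2$ is the derivative along $V$ of the function $\int_1^y(\kappa\ell/\lambda)(t,\psi)\,dt\in H^1_0(\Omega)$. As $\nabla\cdot V=0$, we get $I_2=0$.

By (4.3) and $S/\lambda=2/\mu$, we can write

$$
\frac\kappa\lambda=\frac t{\mu(t)}\,\Theta'(X(t)+s)
$$

for a smooth function $\Theta$ with $\Theta(0)=0$. Hence $I_3=\int_\Omega yq\cdot\nabla\varphi\,dx$, where $\varphi=\Theta(X(y)+\psi)\in H_0^1(\Omega)$. The state equation gives $\int_\Omega J(u,y)\cdot\nabla\varphi\,dx=0$. The difference

$$
yq-J(u,y)=6Ku^2\Big(1-\frac y{\tau(y)}\Big)\nabla y
$$

vanishes where $y\ge\frac12$. By (4.5), $|I_3|\le CK\|w\|_2^2$.

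For $K_0$ small, (4.6) now shows that $\mathcal D$ is comparable to $\int_\Omega(\kappa e+w^2)\,dx$. Since $\kappa$ is comparable to $y$, a last use of (4.5) gives (4.4). ∎

### 4.2. Branching spiral grooves

The grooves below split repeatedly as they approach the rim, like the twins in [6].

**Lemma 4.3.** *Let $k\in C^1([0,1])$ and $b=V-k(|x|)N$. For every $n=2^j$, $j\ge1$, there exist $\chi:\Omega\to\{-1,1\}$ and a Lipschitz function $\omega$ vanishing on $\partial\Omega$ such that*

$$
TV(\chi)\le Cn,\qquad\|\nabla\omega\|_\infty\le C,\qquad\|\omega\|_\infty+\|\nabla\omega-\chi b\|_2\le\frac Cn,
$$

*with $C=C(k,\Lambda)$.*

*Proof.* In polar coordinates $(r,\theta)$, let $\phi=\theta+\int_1^rk(\rho)\rho^{-1}d\rho$. This is defined modulo $2\pi$, and $\Lambda r^2\nabla\phi=b$. Put

$$
Z(\phi)=\operatorname{dist}(\phi,2\pi\mathbb Z),\qquad Z_\alpha=\min\big(Z,(2-\alpha)\pi-Z\big)\quad(0\le\alpha\le1).
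$$

Then $Z_0=Z$ and $Z_1(\phi)=Z(2\phi)/2$. Almost everywhere $|\partial_\phi Z_\alpha|=1$ and $|\partial_\alpha Z_\alpha|\le\pi$. The derivative $\partial_\phi Z_\alpha$ jumps only at $\phi\equiv0,\ \pi,\ \pm(1-\alpha/2)\pi$.

Let $n_i=2^in$, $r_j=1-n^{-2}$ and $r_i=r_{i+1}-3^{-i}/4$ for $0\le i<j$. Note that $r_0>\frac38$ and $n_j=n^2$. We define a continuous function by

$$
\zeta(r,\phi)=\begin{cases}
Z(n\phi)/n,& 0<r\le r_0,\\
Z_\alpha(n_i\phi)/n_i,& r=r_i+\alpha(r_{i+1}-r_i),\ \ 0\le\alpha\le1,\ \ 0\le i<j,\\
(1-r)\,Z(n^2\phi),& r_j\le r\le1 .
\end{cases}
$$

We set $\omega=\Lambda r^2\zeta$, with $\chi=\partial_\phi\zeta$ for $r<r_j$ and $\chi=1$ for $r>r_j$. Then

$$
\nabla\omega=(\partial_\phi\zeta)\,b+\Lambda(2\zeta+r\partial_r\zeta)\,x,\qquad|\zeta|\le\pi/n,\qquad|\partial_\phi\zeta|\le1 .
$$

In the inner disc $\partial_r\zeta=0$. In the $i$-th ring $|\partial_r\zeta|\le4\pi(3/2)^i/n\le4\pi$, so this ring contributes at most $C(3/4)^in^{-2}$ to $\|\partial_r\zeta\|_2^2$. The outer ring has area at most $2\pi n^{-2}$, and $|\partial_r\zeta|\le\pi$ there. This proves the estimates on $\omega$.

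The jumps of $\chi$ lie on $2n$ spirals of bounded length in the inner disc, on $4n_i$ arcs of length at most $C(3^{-i}+n_i^{-1})$ in the $i$-th ring, and on the circles $r=r_i$. Their total length is at most $C(n+n\sum_i(2/3)^i+j)\le Cn$. ∎

**Proposition 4.4.** *Assume* (A1) *or* (A2). *For all large $n=2^j$ there is a profile $u_n$ with values in $\{1,H\}$ and $TV(u_n)\le Cn$, every pressure of which satisfies $\mathcal D\le Cn^{-2}$.*

*Proof.* We evaluate the coefficients of Section 3.1 at $t=y_*$, so that they are smooth radial functions. Apply Lemma 4.3 with the corresponding $k$. Let $u_n=1$ where $\chi=-1$ and $u_n=H$ where $\chi=1$. We set

$$
z=y_*+\frac\delta{2S}\,\omega,\qquad F=y_*\bar q\,V+\nabla^\perp\Big(y_*\frac{\delta G}{2S}\,\omega\Big).
$$

The field $F$ is divergence free, because $y_*\bar q$ is radial. The functions $z$ are uniformly Lipschitz and equal to $1$ on $\partial\Omega$. Also $\|z-y_*\|_\infty\le C/n$, so $z\ge\frac12$ for large $n$.

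By (3.4) and $\nabla y_*=mN$ we have, with errors measured in $L^2$,

$$
\nabla z=E(u_n,y_*)+O(1/n),
$$

$$
F=y_*\big(u_nV-\sigma(u_n,y_*)E(u_n,y_*)\big)+O(1/n)=J(u_n,z)+O(1/n).
$$

Proposition 2.5 (ii) gives $\|y-z\|_{H^1}\le C/n$ for every pressure $y$ of $u_n$. Now $P(u_n,y)=0$, and $E$ is Lipschitz in $t$. Hence $\int_\Omega(e+w^2)\,dx\le Cn^{-2}$, and (4.4) concludes the proof. ∎

### 4.3. The maximal load

**Theorem 4.5.** *Consider the thrust bearing* (1.2) *under* (A1) *or* (A2), *and let $y_*$ be given by* (4.2). *Then*

$$
W(\beta)=\int_\Omega(y_*-1)\,dx .
$$

*Under* (A1) *this equals $\frac\pi4m_0(\min(\beta,H_*))\Lambda$. No profile attains the supremum. The pressures of every maximizing sequence converge to $y_*$ in $L^2(\Omega)$.*

*Proof.* Proposition 4.2 gives $\mathcal D\ge C^{-1}\|w\|_2^2$, and Proposition 4.4 gives $\inf\mathcal D=0$. This proves the formula and the convergence.

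If $\mathcal D=0$, then $y=y_*$ is radial and nonconstant. So $V\cdot\nabla y=0$, and (2.1) gives $\int_\Omega u^3|\nabla y|^2dx\le0$, a contradiction. ∎

**Theorem 4.6.** *Under the same hypotheses there is $C=C(\beta,\Lambda,K)$ such that*

$$
C^{-1}c^{-2}\le W(\beta)-W(\beta,c)\le Cc^{-2}\qquad\text{for all }c\ge1 .
$$

*Proof.* For large $c$ the upper bound follows from Proposition 4.4, with $n$ comparable to $c$. For the remaining $c$ it follows from $W(\beta,c)\ge0$, since $y=1$ is a pressure of $u=1$.

For the lower bound, let $u\le\beta$ with $TV(u)\le c$, and put

$$
f(h,t)=\frac{h-\ell(t)}{2\sigma(h,t)},\qquad v=f(u,y_*).
$$

Then $\|v\|_\infty\le C$ and $TV(v)\le Cc$. We have $V\cdot E(u,y)=f(u,y)|V|^2$ and $V\cdot\nabla y=V\cdot\nabla w$. Hence (4.4) gives

$$
\|w\|_2+\big\|V\cdot\nabla w-v|V|^2\big\|_2\le C\mathcal D^{1/2}.\tag{4.7}
$$

Since $1<\ell<H$, Lemma 3.2 shows that $f^2+P$ has a positive minimum on $[1,\beta]\times[0,M]$. Therefore $1\le C(v^2+w^2+P(u,y))$ a.e. Fix a nonzero smooth function $\eta\ge0$ supported in $\{|x|<\frac12\}$. Multiplying by $\eta|V|^2$, integrating and using (4.4), we get

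$$
1\le C\int_\Omega\eta v^2|V|^2dx+C\mathcal D.\tag{4.8}
$$

Let $v_\rho$ be the mollification of $v$ at a scale $\rho\le\frac14$. On $\{|x|<\frac12\}$ we have $\|v-v_\rho\|_{L^1}\le C\rho c$ and $|\nabla v_\rho|\le C/\rho$. An integration by parts gives

$$
\int_\Omega\eta v^2|V|^2=\int_\Omega\eta v(v-v_\rho)|V|^2+\int_\Omega\eta v_\rho\big(v|V|^2-V\cdot\nabla w\big)-\int_\Omega w\,V\cdot\nabla(\eta v_\rho).
$$

With (4.7) and (4.8) we obtain, for some $C_1\ge2$,

$$
1\le C_1\big(\rho c+\rho^{-1}\mathcal D^{1/2}+\mathcal D\big).
$$

The choice $\rho=1/(2C_1c)$ gives $\mathcal D\ge C^{-1}c^{-2}$. ∎

**Remark 4.7.** Let $K=0$. In the proof of Theorem 4.5, the restrictions on $\beta$ and $H$ served only to ensure $P(u)\ge0$. By (3.4), for *every* $H>1$ the supremum of the load over all profiles with values in $\{1,H\}$ is therefore $\frac\pi4m_0(H)\Lambda$, and it is not attained.

## 5. Application to Rayleigh's problem

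We now remove the upper bound on the gap. To treat the gas without slip and the incompressible lubricant together, we write

$$
J_\nu(u,y)=y^\nu(uV-u^3\nabla y),\qquad\nu\in\{0,1\}.
$$

For $\nu=1$, pressures are those of Definition 2.1 with $K=0$. For $\nu=0$, the pressure is the unique solution $y\in1+H_0^1(\Omega)$ of $\nabla\cdot J_0(u,y)=0$, with no sign condition.

Let $W_\nu$ be the supremum of $\int_\Omega(y-1)\,dx$ over all profiles, so that $W_1=W(\infty)$ for $K=0$. Proposition 2.5 (i) also holds for $\nu=0$, as the test function $y-z$ shows.

### 5.1. Deep grooves along the isobars

A thin and highly conducting layer is nearly an equipotential. We use this classical fact in the following form: a flux tangent to the isobars can be added at no cost. Here $\Omega$ and $V$ are as in Section 2.

**Lemma 5.1.** *Let $u$ be a profile and let $z\ge\frac12$ with $z-1\in H_0^1\cap L^\infty$. Suppose that $T,R\in L^2(\Omega)^2$ satisfy*

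$$
\nabla\cdot\big(J_\nu(u,z)+T+R\big)=0,\qquad T\cdot\nabla z=0\ \text{ a.e.}
$$

*Then $W_\nu\ge\int_\Omega(z-1)\,dx-C\|R\|_2$, with $C=C(\Omega,V)$.*

*Proof.* Write $T=\gamma\nabla^\perp z+T_0$, where $T_0$ vanishes outside $\{\nabla z=0\}$ and $\gamma\in L^2(|\nabla z|^2dx)$. By density we may assume that $\gamma\in C_c^\infty(\Omega)$, at the price of an arbitrarily small change of $R$ in $L^2$.

For an integer $j\ge2$, let

$$
I_j=\bigcup_{i\in\mathbb Z}\Big[\frac ij,\frac ij+\frac1{j^2}\Big],\qquad f_j(t)=1+j\int_1^t\mathbf 1_{I_j},\qquad z_j=z-\int_1^z\mathbf 1_{I_j}.
$$

Then $|f_j(t)-t|\le1/j$ and $\|z_j-z\|_\infty=O(1/j)$. The function $z_j$ lies between $z$ and $1$, so $z_j\ge\frac12$, and $z_j-1\in H_0^1\cap L^\infty$.

Let $\Sigma_j=\{z\in I_j\}\cup\{\nabla z=0\}$. Define the profile $u_j=j$ on $\Sigma_j$ and $u_j=u$ elsewhere. Consider the divergence-free field

$$
\begin{aligned}
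F_j&=J_\nu(u,z)+T+R+\nabla^\perp\big(\gamma\,(f_j(z)-z)\big)\\
&=J_\nu(u,z)+T_0+R+j\gamma\,\mathbf 1_{I_j}(z)\nabla^\perp z+(f_j(z)-z)\nabla^\perp\gamma ,
\end{aligned}
$$

and put $R_j=F_j-J_\nu(u_j,z_j)$.

Outside $\Sigma_j$ we have $\nabla z_j=\nabla z$, so $R_j=R+O(1/j)$ in $L^2(\Omega\setminus\Sigma_j)$. On $\Sigma_j$ we have $\nabla z_j=0$ and $J_\nu(u_j,z_j)=jz_j^\nu V$. Thus $\|R_j\|_{L^2(\Sigma_j)}=O(j)$, while $u_j^{-3/2}=j^{-3/2}$ there. Therefore

$$
\limsup_{j\to\infty}\|u_j^{-3/2}R_j\|_2\le\|R\|_2 .
$$

By Proposition 2.5 (i), the pressures $y_j$ of $u_j$ satisfy $\limsup\|y_j-z\|_2\le C\|R\|_2$. ∎

### 5.2. The thrust bearing

**Theorem 5.2.** *Consider the thrust bearing* (1.2). *For every $K\ge0$, every profile $u$ and every pressure $y$ of $u$,*

$$
\int_\Omega(y-1)\,dx<\frac{\pi\Lambda}{24\sqrt3}.
$$

*If $K=0$, then $W(\infty)=\pi\Lambda/(24\sqrt3)$.*

*Proof.* We use the parameters of Lemma 3.3 and set $y_*=1+m\psi$ and $w=y-y_*$. By (4.1), $\int_\Omega(y_*-1)\,dx=\pi\Lambda/(24\sqrt3)$. Integrating (3.2) with $h=u$ and $\xi=\nabla y$, and using (2.1), we obtain

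$$
2\Lambda\lambda\int_\Omega w\,dx+\int_\Omega\Big(u^3|\nabla y-E(u)|^2+\frac{(u-1)(u-3)^2}{28u^3}\,|V|^2\Big)dx\le0 .
$$

Hence $\int_\Omega w\,dx\le0$.

Suppose that equality holds. Then $u\in\{1,3\}$ and $\nabla y=E(u)$ a.e., so $\nabla w=\pm b/28$ by (3.5). Since $\nabla\cdot b^\perp=\nabla\cdot(N+kV)=-2\Lambda$, we get

$$
0=\int_\Omega b^\perp\cdot\nabla(w^2)\,dx=2\Lambda\int_\Omega w^2dx .
$$

Thus $w=0$, which contradicts $\nabla w=\pm b/28$.

Now let $K=0$. Take $\chi$ and $\omega$ from Lemma 4.3 with $k=13\sqrt3/9$ and $n$ large, and set

$$
u=2+\chi,\qquad z=y_*+\frac\omega{28},\qquad T=3\sqrt3\,\chi\,y_*\nabla^\perp z .
$$

By (3.5), with errors measured in $L^2$,

$$
\nabla z=E(u)+O(1/n),\qquad J_1(u,z)+T=2y_*V+O(1/n).
$$

The field $2y_*V$ is divergence free and $T\cdot\nabla z=0$. Lemma 5.1 gives $W_1\ge\int_\Omega(y_*-1)\,dx-C/n$, and we let $n\to\infty$. ∎

The ratio of $1/(6\sqrt3)$ to $m_0(H_*)$ is $1.055\ldots$. So, for $K=0$, Whipple's design gives the supremum when $\beta\le3.98$, but not when $\beta$ is large.

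### 5.3. The head slider and other bearings

**Theorem 5.3.** *Let $\Omega$ be a smooth, bounded, simply connected domain and let $V\in L^\infty(\Omega)^2$. Then $W_1=W_0$. In particular, for $K=0$, replacing $V$ by $sV$ with $s>0$ multiplies $W(\infty)$ by $s$.*

*Proof.* Let $\{\nu,\nu'\}=\{0,1\}$, and let $y$ be a pressure of a profile $u$ for the exponent $\nu$. The function $(y^{1+\nu}-1)/(1+\nu)\in H^1_0(\Omega)$ solves a linear equation with coefficient $u^3$ and right side $\nabla\cdot(uy^\nu V)$, where $uy^\nu V$ is bounded. By Meyers' theorem [10], such a solution belongs to $W^{1,p}(\Omega)$ for some $p>2$.

Thus $J_\nu(u,y)$ is a divergence-free field in $L^p$. Since $\Omega$ is simply connected, $J_\nu(u,y)=\nabla^\perp\Psi$ with $\Psi\in W^{1,p}(\Omega)\subset L^\infty(\Omega)$. Set

$$
z=\max(y,1),\qquad T=\nabla^\perp\big(z^{\nu'-\nu}\Psi\big)-J_{\nu'}(u,z)\in L^2(\Omega)^2 .
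$$

On $\{y>1\}$ we have $T=\Psi\,\nabla^\perp(z^{\nu'-\nu})$, and elsewhere $\nabla z=0$ a.e. Hence $T\cdot\nabla z=0$. Lemma 5.1 with $R=0$ gives

$$
W_{\nu'}\ge\int_\Omega(z-1)\,dx\ge\int_\Omega(y-1)\,dx .
$$

So $W_{\nu'}\ge W_\nu$ for both choices of $\nu$. The last assertion follows because, for $\nu=0$, the function $y-1$ is linear in $V$. ∎

Two cases of the thrust bearing are not settled here. For $K=0$ and $3.98<\beta<\infty$, Theorems 4.5 and 5.2 give only

$$
0.0911<\frac{4\,W(\beta)}{\pi\Lambda}<0.0963 .
$$

For large $K$, the weight (4.3) need not satisfy Lemma 4.1, and we do not know whether the optimal limiting pressure is still radial.
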